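# Monitoring under Distributional Drift: Sharp Limits to Data Processing for the Fisher–Rao Drift Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Zaichyk (2025) bounds the prequential reproducibility gap by the Fisher–Rao path length of a stream's conditional laws, and shows that this length contracts when each law is pushed through a monitoring channel. The pushed-forward laws are still conditioned on the full past. We show that contraction fails for the laws of the monitored stream given its own past, and we determine how badly. If the original drift rate is $\delta$ and the channel has $k$ outputs, the largest possible drift rate of the monitored stream is, up to universal constants,
$$\min\Big\{1,\sqrt{\delta\log(2+k\delta)}\Big\}.$$
If every step has length at most $\delta$ and $k\le1/\delta$, it is $k^{1/6}\delta^{2/3}$. If the output probabilities are bounded below, its order is $\delta^{2/3}$. The upper bounds allow arbitrary feedback. The lower bounds use only exogenous drift and a channel that is a sufficient statistic. In particular, deleting an ancillary coordinate can raise the budget over $T$ steps from $1$ to order $T$. The same rates determine how much the prequential bound can be improved by applying it to a finer description of the data.

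## 1 Introduction

A drifting stream is described by its conditional laws, and these depend on what has been recorded. Two analysts who log different variables from one system will assign it different drift budgets. This paper determines how far apart their budgets can be.

### 1.1 Motivation

In the framework of Zaichyk (2025), the observation $Z_t$ has conditional law $p_{\theta_t}$ given the past. A budget $C_T$ controls the Fisher–Rao length of $(\theta_t)$. Up to a second-order remainder, realized loss and one-step-ahead risk differ by $O(T^{-1/2}+C_T/T)$. Proposition 4 and Corollary 4 of that paper add that, for a fixed channel $K$, the path $(K_\#p_{\theta_t})$ is no longer than the original one. Fast motion after the channel therefore certifies fast motion before it.

The path $(K_\#p_{\theta_t})$ is not determined by the distribution of the monitored stream, however. Independent fair bits can come from a constant law, or from a hidden law that jumps at random between two point masses. The stream does determine its own conditional laws, and these define its budget when the framework is applied to the log itself. We ask whether the contraction principle extends to that budget and, if it does not, what replaces it.

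### 1.2 Conceptual View

Let $P_t$ be the law of the monitored symbol given the full past, and $Q_t$ its law given the earlier symbols alone. The law $Q_t$ moves when the environment moves. It also moves whenever a new symbol revises the monitor's belief about the environment. The first motion obeys data processing in total variation and in squared Hellinger distance. The second has no counterpart in $P_t$.

Drift creates uncertainty, and each revision removes some of it. A revision of size $h$ removes only about $h^2$, so slow drift can sustain much faster revision. Table 1 gives the resulting rates.

| Constraint on $(P_t)$ | Alphabet | Worst-case rate of $(Q_t)$ |
|---|---|---|
| Mean rate $\delta$, probabilities bounded below | fixed | $\delta^{2/3}$ |
| Every step at most $\delta$ | $k\le1/\delta$ | $k^{1/6}\delta^{2/3}$ |
| Mean rate $\delta$ | $k\le1/\delta$ | $\delta^{1/2}$ |
| Mean rate $\delta$, or every step at most $\delta$ | $k\ge1/\delta$ | $\min\{1,\sqrt{\delta\log(2+k\delta)}\}$ |

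*Table 1. Sharp orders. Contraction would give $\delta$ in every row.*

### 1.3 Relation to Prior Frameworks

*Fisher monotonicity* (Čencov, 1982) underlies Zaichyk's contraction results. They concern $(P_t)$ and are consistent with ours.

*Maximal variation of martingales* is the closest earlier subject. Mertens and Zamir (1977) studied the $\sqrt T$ growth of the variation of a bounded martingale. Neyman (2013) proved that a martingale of laws on $k$ points has expected $\ell_1$ variation at most $\sqrt{2T\log k}$, and that this order is optimal for $k\le2^T$. Augenblick and Rabin (2021) use the balance between belief movement and uncertainty reduction to test Bayesian updating. Similar entropy telescoping appears in correlation rounding (Montanari, 2008; Raghavendra and Tan, 2012).

Our potential arguments descend from these works. Neyman's argument, combined with continuity of entropy, gives a rate $O(\sqrt{\delta\log(k/\delta)})$ here. This has the wrong exponent in the first two rows of Table 1 and an unnecessary logarithm in the third. We improve it by using the fact that the monitor learns from the same kind of symbol that it predicts.

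*Tracking and filtering* study the error in estimating a moving state. Examples include slowly switching chains (Khasminskii and Zeitouni, 1996) and paths of bounded variation (Baby and Wang, 2019; Huang and Wang, 2023). The exponent $2/3$ in our first row is the familiar squared-error tracking exponent, and we obtain it by reducing movement to posterior variance. To our knowledge, the sharp movement rates in Table 1 are new.

### 1.4 Contributions and Significance

1. We prove a replacement for the data processing inequality that holds for every adapted process and every finite channel (Theorem 1).
2. We prove faster rates under a limit on step size or a floor on probabilities (Theorems 2 and 3).
3. We construct matching examples for all $k\ge2$ and $1/T\le\delta\le1$, using channels that lose no Fisher information (Theorem 4).
4. We deduce the largest improvement of the prequential bound that a finer description can provide (Section 6).

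Sections 2–4 introduce the tools and the model. Section 5 states the results, and Appendix A contains the full proofs.

## 2 Preliminaries and Lemmas

### 2.1 Distances on the simplex

For laws $p,q$ on $[k]=\{1,\dots,k\}$, put $h(p,q)=\|\sqrt p-\sqrt q\|_2$. The Fisher–Rao distance is $d_F(p,q)=2\arccos\sum_i\sqrt{p(i)q(i)}$. We use the standard inequalities
$$2h\le d_F\le3h,\qquad h^2\le\|p-q\|_1\le2h,\qquad h^2\le\mathrm{KL}(p\|q).\tag{1}$$
Also, $h^2$ is jointly convex, and $h(p,q)\ge|\sqrt{p(E)}-\sqrt{q(E)}|$ for every set $E$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ are universal unless a subscript indicates otherwise.

### 2.2 Two elementary inequalities

The first lemma constructs a Lipschitz function that has the curvature of $x\log x$ on $[1/\lambda,1]$.

**Lemma 1 (Tempered entropy).** *Let $\lambda\ge1$, $L=4+\log\lambda$, and $\omega(x)=\min\{\sqrt{\lambda x},1,x^{-1/2}\}$. Define $\varphi$ on $[0,\infty)$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(x)=\omega(x)/x$. Then, for $x,y\ge0$:*

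1. *$0\le\varphi'(x)\le L$;*
2. *$x\varphi'(x)-\varphi(x)\le2\sqrt x$;*
3. *$\varphi(y)-\varphi(x)-\varphi'(x)(y-x)\ge\frac12\omega(x)(\sqrt y-\sqrt x)^2$.*

**Lemma 2 (Logarithmic second moment).** *If $Y\ge0$ and $\mathbb EY=1$, then $\mathbb E[Y\log^2Y]\le5(\sqrt{\mathbb EY^2}-1)$.*

Both are proved in Appendix A.1.

## 3 Problem Setup

Let $(\mathcal F_t)_{t=0}^{T+1}$ be a filtration with $\mathcal F_0$ trivial. Let $O_t\in[k]$ be adapted to it, and put $\mathcal G_t=\sigma(O_1,\dots,O_t)$. Define
$$P_t=\mathrm{Law}(O_t\mid\mathcal F_{t-1}),\qquad Q_t=\mathrm{Law}(O_t\mid\mathcal G_{t-1})=\mathbb E[P_t\mid\mathcal G_{t-1}],$$
and the two path lengths
$$A_T=\sum_{t=1}^Td_F(P_t,P_{t+1}),\qquad B_T=\sum_{t=1}^Td_F(Q_t,Q_{t+1}).$$
In Zaichyk's model, $O_t$ is the output of $K$ on $Z_t$, and $\mathcal F_t$ includes the channel's randomness. Then $P_t=K_\#p_{\theta_t}$, and $A_T$ is at most $C_T$ plus the accumulated second-order remainder. We place no restriction on how $P_{t+1}$ depends on past symbols or actions.

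**Definition 1 (Drift classes).** Let $k\ge2$, $1/T\le\delta\le1$ and $0<\beta\le1/4$.

- $\mathcal P^{\rm len}(k,\delta)$ consists of the processes on $[k]$ with $\mathbb EA_T\le\delta T$.
- $\mathcal P^{\rm step}(k,\delta)$ consists of those with $d_F(P_t,P_{t+1})\le\delta$ almost surely for every $t$.
- $\mathcal P^{\rm int}(\beta,\delta)$ consists of the processes on any finite alphabet with $\mathbb EA_T\le\delta T$ and $P_t(i)\ge\beta$ for all $t,i$.

Throughout, write
$$\psi(k,\delta)=\min\Big\{1,\sqrt{\delta\log(2+k\delta)}\Big\}.$$

**Remark 1 (Realization by a sufficient channel).** In all our examples, $P_{t+1}$ is a function of independent seeds $\xi_1,\dots,\xi_t$, each uniform on a finite set. Let $Z_t=(O_t,\xi_t)$ have conditional law $P_t\otimes\mathrm{Unif}$, and let $K$ delete $\xi_t$. This channel is sufficient for the family $\{p\otimes\mathrm{Unif}\}$. The transition map $F(\theta,u,\eta)=\eta$, with exogenous input $\eta_t=P_{t+1}$, gives an instance of Zaichyk's model with no feedback, no remainder, and $C_T=A_T$.

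The trajectory can be confined to a compact subset of the open simplex by replacing $P_t$ with $(1-\varepsilon)P_t+\varepsilon\,\mathrm{Unif}$. This lengthens no step. On every history of positive probability, the probability of the history and its predictive law converge as $\varepsilon\to0$. Our lower bounds therefore persist for small $\varepsilon$.

## 4 Quantifying Revision and Drift

### 4.1 Motion Decomposition

Put $Q_t^+=\mathbb E[P_t\mid\mathcal G_t]$, and call $U_t=h(Q_t,Q_t^+)$ the *revision* at time $t$. By (1),
$$B_T\le3\sum_{t=1}^T\big(U_t+h(Q_t^+,Q_{t+1})\big).\tag{2}$$
Both $Q_t^+$ and $Q_{t+1}$ are conditional expectations given $\mathcal G_t$. Jensen's inequality gives
$$\mathbb E\|Q_{t+1}-Q_t^+\|_1\le\mathbb E\|P_{t+1}-P_t\|_1,\qquad \mathbb Eh^2(Q_t^+,Q_{t+1})\le\mathbb Eh^2(P_t,P_{t+1}).\tag{3}$$
It remains to control the revisions.

### 4.2 Reciprocity of Revisions

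Define the symmetric matrix $M_t(i,j)=\mathbb E[P_t(i)P_t(j)\mid\mathcal G_{t-1}]$.

**Lemma 3 (Reciprocity).** *On $\{O_t=i\}$ we have $Q_t^+(j)=M_t(i,j)/Q_t(i)$. For nonnegative $\mathcal G_{t-1}$-measurable weights $a(i)$,*
$$\mathbb E[a(O_t)U_t^2]=\mathbb E\sum_ja(j)\Big(\sqrt{Q_t^+(j)}-\sqrt{Q_t(j)}\Big)^2.\tag{4}$$
*Moreover,*
$$\mathbb EU_t^2\ge\mathbb E\sum_i\Big(\sqrt{M_t(i,i)}-Q_t(i)\Big)^2.\tag{5}$$

*Proof.* Conditioning first on $\mathcal F_{t-1}$ gives $\mathbb E[P_t(j)1\{O_t=i\}\mid\mathcal G_{t-1}]=M_t(i,j)$. This proves the first claim. Put
$$H(i,j)=\Big(\sqrt{M_t(i,j)}-\sqrt{Q_t(i)Q_t(j)}\Big)^2.$$
The left side of (4) is $\mathbb E\sum_{i,j}a(i)H(i,j)$, and the right side is $\mathbb E\sum_{i,j}a(j)H(i,j)$. They agree because $H$ is symmetric. Taking $a\equiv1$ and keeping the diagonal terms gives (5). ∎

Thus the expected squared revision *caused by* a symbol equals the expected squared revision *of* that symbol's probability.

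## 5 Theoretical Results

### 5.1 Upper Bounds

**Theorem 1 (Data processing for the drift budget).** *Every process in $\mathcal P^{\rm len}(k,\delta)$ satisfies*
$$\mathbb EB_T/T\lesssim\psi(k,\delta).$$
*The conclusion needs only $\sum_t\mathbb E\|P_{t+1}-P_t\|_1\le\delta T$, and it also holds for nontrivial $\mathcal F_0$.*

*Proof outline (see Appendix A.2).* On each block of about $1/\delta$ steps, we compare a symbol's predicted probability with its accumulated probability in the block. A tempered entropy controls revisions of the symbols for which these two quantities are comparable. Reciprocity turns this into control of the revisions caused by those symbols. The remaining symbols are observed too rarely to contribute more.

**Interpretation.** The worst-case rate has the same order for all $2\le k\le1/\delta$. The theorem also applies to any mixture of iid sequences, by taking $P_t$ constant in time and $\delta=1/T$. The predictive laws then form a martingale with expected variation $O(\sqrt{T\log(2+k/T)})$. For $k=T$ this is $O(\sqrt T)$, whereas general martingales attain Neyman's $\sqrt{T\log T}$.

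**Theorem 2 (Limited step size).** *If $\sum_t\mathbb E\,d_F^2(P_t,P_{t+1})\le\delta^2T$, as holds on $\mathcal P^{\rm step}(k,\delta)$, then*
$$\mathbb EB_T/T\lesssim k^{1/6}\delta^{2/3}.$$

*Proof outline (see Appendix A.3).* Let $\bar e$ be the mean squared revision. Observations decrease $\mathbb E\,\mathrm{KL}(P_t\|Q_t)$ at an average rate of at least $\bar e$. By (5), drift increases it at rate $O(\delta(k\bar e)^{1/4})$, up to a smaller term. Comparing the two rates bounds $\bar e$.

**Theorem 3 (Probabilities bounded below).** *Every process in $\mathcal P^{\rm int}(\beta,\delta)$ satisfies*
$$\mathbb EB_T/T\lesssim_\beta\delta^{2/3}.$$

*Proof outline (see Appendix A.4).* Away from the boundary, the expected revision is bounded by posterior variances. A potential built from posterior tail probabilities bounds these variances without a logarithmic loss, even when the environment jumps.

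### 5.2 Sharpness of the Rates

**Theorem 4 (Matching examples).** *Let $k\ge2$ and $1/T\le\delta\le1$.*

*(a) Some process in $\mathcal P^{\rm step}(k,\delta)$ satisfies*
$$\mathbb EB_T/T\gtrsim\min\{k^{1/6}\delta^{2/3},\psi(k,\delta)\}.$$
*For $k=2$ it can be chosen with all probabilities at least $1/4$.*

*(b) Some process in $\mathcal P^{\rm len}(2,\delta)$ satisfies $\mathbb EB_T/T\gtrsim\sqrt\delta$.*

*All these processes have the form described in Remark 1.*

*Proof outline (see Appendix A.5).* In (a), the environment repeatedly moves toward a secret law, waits there, and returns. For small alphabets the secret is a collection of weak biases. For large alphabets it is a collection of parities of increasing length, so that a constant fraction of the observations each complete the identification of one parity. In (b), the environment makes rare jumps from the boundary of the simplex.

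**Corollary 1 (Sharp monitored speed limits).** *For all parameters in Definition 1,*
$$\sup_{\mathcal P^{\rm len}(k,\delta)}\frac{\mathbb EB_T}{T}\asymp\psi(k,\delta),$$
$$\sup_{\mathcal P^{\rm step}(k,\delta)}\frac{\mathbb EB_T}{T}\asymp\min\{k^{1/6}\delta^{2/3},\psi(k,\delta)\},$$
$$\sup_{\mathcal P^{\rm int}(\beta,\delta)}\frac{\mathbb EB_T}{T}\asymp_\beta\delta^{2/3}.$$

*Proof.* The upper bounds are Theorems 1–3. The last two lower bounds follow from Theorem 4(a). For the first, use Theorem 4(b) when $k\delta\le1$, since then $\psi\asymp\sqrt\delta$. When $k\delta\ge1$, use Theorem 4(a) and $k^{1/6}\delta^{2/3}=\sqrt\delta\,(k\delta)^{1/6}\gtrsim\psi$. ∎

**Interpretation.** Take $\delta=1/T$, so that the examples in (a) have $C_T\le1$. A binary stream with probabilities in $[1/4,3/4]$ can then have a budget of order $T^{1/3}$. With $k=T$ the order is $\sqrt T$, and with $k=4^T$ it is $T$. No nontrivial inequality independent of the alphabet is possible, even for sufficient channels.

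## 6 Consequences for Prequential Reproducibility

A learner that sees only the monitored stream deploys a $\mathcal G_{t-1}$-measurable loss function $\ell_t:[k]\to[0,1]$. Its prequential gap is
$$\Delta_T^{\rm rep}=\Big|\frac1T\sum_{t=1}^T\big(\ell_t(O_t)-\langle Q_{t+1},\ell_t\rangle\big)\Big|.$$
Applied to this stream, Zaichyk's Theorem 1 gives $\mathbb E\Delta_T^{\rm rep}\lesssim T^{-1/2}+\mathbb EB_T/T$. To measure the slack, define
$$D_T=\frac12\sum_{t=1}^T\mathbb E\big\|\mathbb E[Q_{t+1}\mid\mathcal G_{t-1}]-Q_t\big\|_1 .$$
This is the mean variation of quasimartingale theory, and its monotonicity under a change of filtration is classical (Fisk, 1965; Stricker, 1977).

**Proposition 5 (Gap under any finer description).** *We have $D_T\le\frac12\mathbb EA_T$, and*
$$\frac{D_T}T\le\sup_{(\ell_t)}\mathbb E\Delta_T^{\rm rep}\le\frac{D_T}T+\frac1{\sqrt T}.$$

*Proof.* The vector inside the norm is $\mathbb E[P_{t+1}-P_t\mid\mathcal G_{t-1}]$. Jensen's inequality and (1) give the first claim.

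The $t$-th summand of the gap is $\mathcal G_t$-measurable and lies in $[-1,1]$. Its conditional mean is $\langle Q_t-\mathbb E[Q_{t+1}\mid\mathcal G_{t-1}],\ell_t\rangle$, whose absolute value is at most half the norm appearing in $D_T$. The centered summands are martingale differences of variance at most one, which proves the upper bound. For the lower bound, let $\ell_t$ indicate the coordinates where $Q_t>\mathbb E[Q_{t+1}\mid\mathcal G_{t-1}]$, and apply Jensen's inequality. ∎

The stream's own rate $b=\mathbb EB_T/T$ can therefore be replaced in the prequential bound by the rate $\delta$ of any finer description. Theorem 1 limits the gain:
$$\max\{\delta,1/T\}\gtrsim\frac{b^2}{\log(2+kb^2)}.\tag{6}$$
Indeed, (6) is immediate if its left side exceeds $b^2$, and otherwise it follows from Theorem 1 and monotonicity of the logarithm. Corollary 1 shows that (6) is attained up to constants. In the extreme example, the bound computed from the monitored stream has constant order, while every learner has expected gap $O(T^{-1/2})$.

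## 7 Discussion and Outlook

The Fisher–Rao budget is invariant under reparameterization, but it depends polynomially on the choice of filtration. Fast motion of a correctly specified forecaster does certify drift in the environment. The amount it certifies is given by (6), and is roughly the square of the observed rate.

We have not optimized the constants or the dependence on $\beta$ in Theorem 3. Our monitor also conditions only on the symbols it predicts. Side information can be absorbed into the alphabet at the cost of a larger $k$. Sharp rates in terms of the two alphabet sizes separately remain open, since Lemma 3 does not apply to that setting directly.

## Appendix A: Proofs

### A.1 Proofs of Lemmas 1 and 2

*Lemma 1.* The integrals of $\omega(x)/x$ over $(0,1/\lambda)$, $(1/\lambda,1)$ and $(1,\infty)$ are $2$, $\log\lambda$ and $2$. This gives part 1. Part 2 follows from $x\varphi'(x)-\varphi(x)=\int_0^x\omega(u)\,du$ and $\omega(u)\le u^{-1/2}$.

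The left side of part 3 equals $\int_x^y(y-u)\,\omega(u)u^{-1}du$. The case $x=0$ is trivial. If $y\ge x>0$, then, because $\sqrt u\,\omega(u)$ is nondecreasing, the integral is at least
$$\omega(x)\sqrt x\int_x^y(y-u)u^{-3/2}du=2\omega(x)(\sqrt y-\sqrt x)^2.$$
If $y<x$, then, because $\omega(u)/u$ is nonincreasing, it is at least
$$\frac{\omega(x)(x-y)^2}{2x}\ge\tfrac12\omega(x)(\sqrt x-\sqrt y)^2.\qquad∎$$

*Lemma 2.* Put $s=\sqrt{\mathbb EY^2}\ge1$. If $s\le3$, the inequality $y\log^2y\le(y-1)^2$ gives the bound $s^2-1\le4(s-1)$. If $s\ge3$, use $y\log^2y\le4e^{-2}+16e^{-2}y^{3/2}$ and $\mathbb EY^{3/2}\le s$. These give the bound $3s\le5(s-1)$. ∎

### A.2 Proof of Theorem 1 (Data processing for the drift budget)

The bound $B_T\le\pi T$ is trivial. By (1), (3) and Cauchy–Schwarz, $\sum_t\mathbb Eh(Q_t^+,Q_{t+1})\le T\sqrt\delta$. By (2), it remains to bound $\sum_t\mathbb EU_t$.

**Blocks and weights.** Let $w=\lceil1/\delta\rceil$, so $w\le\min\{T,2/\delta\}$. Split $\{1,\dots,T\}$ into at most $2\delta T$ intervals of length at most $w$. Use Lemma 1 with $\lambda=1+k/w\le1+k\delta$.

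Fix one interval and relabel its times as $1,\dots,n$. Put
$$V=\sum_{t\le n}\mathbb E\|P_{t+1}-P_t\|_1,\qquad\Lambda_t(i)=1+\sum_{s=1}^tQ_s(i),$$
$$b_t(i)=\Lambda_t(i)/w,\qquad a_t(i)=\omega\big(Q_t(i)/b_t(i)\big).$$
The vectors $\Lambda_t$, $b_t$ and $a_t$ are $\mathcal G_{t-1}$-measurable, and $\sum_ib_t(i)\le\lambda$.

**Step 1: predicted mass rarely exceeds its reference by much.** We claim that
$$X:=\mathbb E\sum_{t\le n}\sum_i\frac{Q_t(i)^{3/2}}{\sqrt{\Lambda_t(i)}}\le3\sqrt{w(1+V)}.\tag{7}$$
Define
$$P^*(i)=\max_{t\le n}P_t(i),\qquad N_i=\sum_{t\le n}\frac{1\{O_t=i\}}{\sqrt{\Lambda_t(i)}}.$$
Then $\mathbb E\sum_iP^*(i)\le1+V$. Conditional Jensen and the definition of $P_t$ give
$$X\le\mathbb E\sum_{t,i}\frac{P_t(i)^{3/2}}{\sqrt{\Lambda_t(i)}}=\mathbb E\sum_{t,i}1\{O_t=i\}\sqrt{\frac{P_t(i)}{\Lambda_t(i)}}\le\mathbb E\sum_i\sqrt{P^*(i)}\,N_i.$$
With respect to $(\mathcal G_t)$, the sum $N_i$ has compensator
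$$\sum_t\frac{Q_t(i)}{\sqrt{\Lambda_t(i)}}\le2\big(\sqrt{\Lambda_n(i)}-1\big)\le2\sqrt{\Lambda_n(i)-1}.$$
Its martingale part has second moment at most $\mathbb E\sum_tQ_t(i)=\mathbb E[\Lambda_n(i)-1]$. Hence $\mathbb EN_i^2\le9\,\mathbb E[\Lambda_n(i)-1]$, and $\sum_i\mathbb EN_i^2\le9n$. Cauchy–Schwarz now proves (7).

**Step 2: weighted squared revisions.** For a law $q$ and a positive vector $b$, let
$$\Phi(q,b)=\sum_ib(i)\,\varphi\big(q(i)/b(i)\big).$$
By Lemma 1, $0\le\Phi\le L$, the function $\Phi$ is $L$-Lipschitz in $q$ for the $\ell_1$ norm, and $\partial\Phi/\partial b(i)\ge-2\sqrt{q(i)/b(i)}$.

We pass from $(Q_t,b_{t-1})$ to $(Q_{t+1},b_t)$ in three moves. First,
$$\Phi(Q_t,b_t)-\Phi(Q_t,b_{t-1})\ge-4\sum_i\sqrt{Q_t(i)}\Big(\sqrt{b_t(i)}-\sqrt{b_{t-1}(i)}\Big)\ge-\frac4{\sqrt w}\sum_i\frac{Q_t(i)^{3/2}}{\sqrt{\Lambda_t(i)}}.$$
Second, $\mathbb E[Q_t^+\mid\mathcal G_{t-1}]=Q_t$, so the linear term in part 3 of Lemma 1 has mean zero. That part and (4) give
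$$\mathbb E\big[\Phi(Q_t^+,b_t)-\Phi(Q_t,b_t)\big]\ge\tfrac12\mathbb E[a_t(O_t)U_t^2].$$
Third, by (3),
$$\mathbb E\big[\Phi(Q_{t+1},b_t)-\Phi(Q_t^+,b_t)\big]\ge-L\,\mathbb E\|P_{t+1}-P_t\|_1.$$
Sum these over $t\le n$. Using (7) and $L\ge4$, we obtain
$$\sum_{t\le n}\mathbb E[a_t(O_t)U_t^2]\le2\big(L+LV+12\sqrt{1+V}\big)\le8L(1+V).\tag{8}$$

**Step 3: removing the weights.** Almost surely $Q_t(O_t)>0$, so $a_t(O_t)>0$. We have $1/\omega(x)\le1+(\lambda x)^{-1/2}+\sqrt x$. Also, $\sum_i\sqrt{Q_t(i)b_t(i)/\lambda}\le1$ by Cauchy–Schwarz. Therefore
$$\sum_{t\le n}\mathbb E\frac1{a_t(O_t)}\le2n+\sqrt w\,X\le5w(1+V).$$
Together with (8) and Cauchy–Schwarz, this gives
$$\sum_{t\le n}\mathbb EU_t\le\sqrt{40Lw}\,(1+V).$$
The quantities $1+V$ sum to at most $3\delta T$ over all blocks. Hence $\sum_{t\le T}\mathbb EU_t\le27\,T\sqrt{L\delta}$, where $L\le4+\log(1+k\delta)$. ∎

### A.3 Proof of Theorem 2 (Limited step size)

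Put
$$e_t=\mathbb EU_t^2,\quad c_t=\mathbb Eh^2(P_t,P_{t+1}),\quad J_t=\mathbb E\,\mathrm{KL}(P_t\|Q_t),\quad J_t^+=\mathbb E\,\mathrm{KL}(P_t\|Q_t^+).$$
Then $\sum_{t\le T}c_t\le\delta^2T/4$ and $J_t,J_t^+\in[0,\log k]$. Since $\mathcal F_0$ is trivial, $J_1=0$.

**Effect of an observation.** Conditioning on $\mathcal G_t$ and using (1),
$$J_t-J_t^+=\mathbb E\,\mathrm{KL}(Q_t^+\|Q_t)\ge e_t.\tag{9}$$

**Effect of drift.** Fix $t\le T$ and let $\varepsilon=\delta^2/2$. Put $Y(i)=P_{t+1}(i)/Q_{t+1}(i)$, with $0/0=1$, and
$$g(i)=\log\big((1-\varepsilon)Y(i)+\varepsilon\big).$$
Then $\mathbb E[e^{g(i)}\mid\mathcal G_t]=1$. Apply $p\log(p/q)\ge pg+p-qe^g$ with $p=P_t(i)$ and $q=Q_t^+(i)$. Summing and taking expectations gives
$$J_t^+\ge\mathbb E\sum_iP_t(i)g(i).$$
Since $g\ge\log Y-2\varepsilon$, we also have
$$J_{t+1}\le\mathbb E\sum_iP_{t+1}(i)g(i)+2\varepsilon.$$
Write $R=\sqrt{P_{t+1}}-\sqrt{P_t}$, so that $P_{t+1}-P_t=2\sqrt{P_{t+1}}\,R-R^2$ coordinatewise. We have $|g|\le|\log Y|$ and $g\ge\log\varepsilon$. Subtracting the last two displays and applying Cauchy–Schwarz yields
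$$J_{t+1}-J_t^+\le2\sqrt{c_tW}+c_t\log(1/\varepsilon)+2\varepsilon,\qquad W=\mathbb E\sum_iP_{t+1}(i)\log^2Y(i).\tag{10}$$
Apply Lemma 2 to each $Y(i)$ conditionally on $\mathcal G_t$. Cauchy–Schwarz and (5) then give
$$W\le5\,\mathbb E\sum_i\Big(\sqrt{M_{t+1}(i,i)}-Q_{t+1}(i)\Big)\le5\sqrt{ke_{t+1}}.$$

**Balance.** Let $\bar e=T^{-1}\sum_{t\le T+1}e_t$. By (9) and $J_1=0$, we have $T\bar e\le\sum_{t\le T}(J_{t+1}-J_t^+)$. Substituting (10) and using Cauchy–Schwarz twice,
$$\bar e\le\sqrt5\,\delta\,(k\bar e)^{1/4}+\tfrac14\delta^2\log(2/\delta^2)+\delta^2.$$
The last two terms are $O(\delta^{4/3})$, so $\bar e\lesssim k^{1/3}\delta^{4/3}$. Finally, (2) and (3) give $\mathbb EB_T/T\le3(\sqrt{\bar e}+\delta/2)$. ∎

### A.4 Proof of Theorem 3 (Probabilities bounded below)

**Reduction to variances.** Here $k\le1/\beta$. All coordinates of $Q_t$ and $Q_t^+$ are at least $\beta$, and between such laws $h(p,q)\le\|p-q\|_1/(2\sqrt\beta)$. By (3), the drift terms in (2) have total expectation $O_\beta(\delta T)$. By Lemma 3,
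$$\mathbb E\|Q_t^+-Q_t\|_1=\mathbb E\sum_{i,j}|M_t(i,j)-Q_t(i)Q_t(j)|\le k\sum_i\mathbb E\big(P_t(i)-Q_t(i)\big)^2,$$
because the middle terms are absolute conditional covariances.

Fix $i$. Let $E_t=\{O_t=i\}$, $p_t=P_t(i)$ and $q_t=Q_t(i)$. It suffices to prove
$$\frac1T\sum_{t\le T}\mathbb E(p_t-q_t)_+^2\lesssim\delta^{2/3}.\tag{11}$$
The same argument applied to $E_t^c$, $1-p_t$ and $1-q_t$ handles the negative part.

**A potential for posterior tails.** Put
$$S_t(x)=\Pr(p_t>x\mid\mathcal G_{t-1}),\qquad S_t^+(x)=\Pr(p_t>x\mid\mathcal G_t).$$
Where $S_t(x)>0$, the ratio $Y=S_t^+(x)/S_t(x)$ has conditional mean one, and
$$\mathbb E[Y1_{E_t}\mid\mathcal G_{t-1}]=\frac{\mathbb E[p_t1\{p_t>x\}\mid\mathcal G_{t-1}]}{S_t(x)}\ge x.$$
It follows that
$$\mathbb E[(1-Y)_+\mid\mathcal G_{t-1}]=\mathbb E[(Y-1)_+\mid\mathcal G_{t-1}]\ge(x-q_t)_+.$$
Taylor's theorem gives $y^{5/4}\ge1+\frac54(y-1)+\frac5{32}(1-y)_+^2$ for $y\ge0$. Hence
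$$\mathbb E[S_t^+(x)^{5/4}\mid\mathcal G_{t-1}]-S_t(x)^{5/4}\ge\tfrac5{32}(x-q_t)_+^2\,S_t(x)^{5/4}.$$
For the drift step, the Lipschitz bound on $y^{5/4}$ over $[0,1]$ gives
$$\mathbb E\int_0^1\big|S_{t+1}(x)^{5/4}-S_t^+(x)^{5/4}\big|\,dx\le\tfrac54\mathbb E|p_{t+1}-p_t|.$$
The potential $\int_0^1S_t(x)^{5/4}dx$ lies in $[0,1]$. Telescoping therefore gives
$$\frac5{32}\sum_{t\le T}\mathbb E\int_0^\infty u^2S_t(q_t+u)^{5/4}du\le1+\tfrac54\delta T\le\tfrac94\delta T.$$

**Integrating the tail.** Let $\bar S(u)=T^{-1}\sum_t\Pr(p_t-q_t>u)$. Jensen's inequality gives $\int_0^\infty u^2\bar S(u)^{5/4}du\le15\delta$. Since $\bar S$ is nonincreasing,
$$\bar S(u)\le\min\{1,(45\delta/u^3)^{4/5}\}.$$
The left side of (11) equals $\int_0^\infty2u\bar S(u)\,du$, which is at most $6(45\delta)^{2/3}$. ∎

### A.5 Proof of Theorem 4 (Matching examples)

**Part (b).** At odd times let $P_t=(1,0)$. At even times, independently, let $P_t=(0,1)$ with probability $\delta/\pi$, and $P_t=(1,0)$ otherwise. Each step has expected Fisher–Rao length $\delta$. The law $Q_t$ alternates between $(1,0)$ and $(1-\delta/\pi,\delta/\pi)$. Thus $B_T\ge2T\sqrt{\delta/\pi}$.

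**Part (a): common structure.** If $\delta>1/12$, alternate deterministically between two binary laws near $(1/2,1/2)$ at distance $1/12$. Then $B_T=T/12$, which suffices. Assume from now on that $\delta\le1/12$.

For an integer $n$ with $1\le n\le T/3$, divide time into epochs of length $3n$. At position $s\in\{0,\dots,3n-1\}$ of an epoch, put
$$\tau_t=\min\{s,n,3n-s\}.$$
The law $P_t$ will depend only on $\tau_t$ and on the epoch's secret, and it will not depend on the secret when $\tau_t=0$. The secret is the seed drawn at position $0$, so different epochs are independent.

Call the positions $n\le s<2n$ *plateau steps*. There are at least $T/6$ of them. Each is preceded by at most $2n$ observations in its epoch. At a plateau step $P_{t+1}=P_t$, and hence $Q_{t+1}=Q_t^+$.

**Case 1: $k\delta\le1$.** We use the paired perturbations familiar from uniformity testing (Paninski, 2008). Let
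$$m=\lfloor k/2\rfloor,\qquad n=\big\lfloor\tfrac13(m/\delta^2)^{1/3}\big\rfloor.$$
Then $n\ge1$, $n\ge\frac16(m/\delta^2)^{1/3}$, and $3n\le1/\delta\le T$. The secret $\sigma$ is uniform on $\{\pm1\}^m$. On the alphabet $[m]\times\{\pm1\}$, set
$$P_t(j,y)=\frac{1+\alpha_t\sigma_jy}{2m},\qquad\alpha_t=\frac{\delta\tau_t}2\le\frac16.$$
The step lengths are $|\arcsin\alpha_{t+1}-\arcsin\alpha_t|\le\delta$. For $k=2$, all probabilities are at least $5/12$. Write $\alpha=n\delta/2$ for the plateau amplitude, so that $\alpha\ge(m\delta)^{1/3}/12$.

The posterior of $\sigma$ is a product law. Let $\mu_j$ be the posterior mean of $\sigma_j$. Observing $(j,y)$ changes only $\mu_j$, by
$$\Delta=\frac{\alpha_ty(1-\mu_j^2)}{1+\alpha_ty\mu_j},\qquad\tfrac12\alpha_t(1-\mu_j^2)\le|\Delta|\le2\alpha.$$
The observed index is uniform and independent of the past. Within an epoch, each $\mu_j$ is a martingale started at zero. So, just before any plateau step,
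$$\mathbb E\mu_j^2\le2n\cdot\frac{4\alpha^2}m=\frac{2n^3\delta^2}m\le\frac2{27}.$$
On the plateau, $Q_t(j,y)=(1+\alpha\mu_jy)/(2m)\le1/m$. When $j$ is observed, this coordinate changes by $\alpha|\Delta|/(2m)$. Consequently,
$$h(Q_t,Q_{t+1})\ge\frac{\alpha|\Delta|}{4\sqrt m}\ge\frac{\alpha^2(1-\mu_j^2)}{8\sqrt m}.$$
Its expectation is at least $\alpha^2/(16\sqrt m)\gtrsim k^{1/6}\delta^{2/3}$. Summing over the plateau steps proves this case.

**Case 2: $1<k\delta<12$.** Apply Case 1 on $\lfloor1/\delta\rfloor$ of the symbols. The resulting rate is $\gtrsim\sqrt\delta\asymp\psi(k,\delta)$.

**Case 3: $k\delta\ge12$.** Neyman (2013) records an example of Weiss in which an outside signal repeatedly halves the support of a law. Here the stream's own symbols must produce a similar effect. Let
$$n=\Big\lfloor\frac1{3\delta}\Big\rfloor,\qquad r=\min\{n,\lfloor\log_4(k\delta/3)\rfloor\},\qquad m=\lceil4n/r\rceil.$$
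Then $r\ge1$, $n\ge1/(6\delta)$ and $m\le\min\{4n,5n/r\}$. Use the alphabet
$$\{\perp\}\cup\big([m]\times\mathbb F_2^r\times\mathbb F_2^r\big),$$
whose size is $1+m4^r\le1+4k/9\le k$.

The secret consists of independent uniform vectors $v_{j,l}\in\mathbb F_2^l$, for $j\le m$ and $l\le r$. Put $\gamma_t=\sin^2(\delta\tau_t/2)$. With probability $1-\gamma_t$, the symbol is $\perp$. Otherwise it is $(j,x,y)$, where $j$ and $x$ are independent and uniform, and
$$y_l=\langle v_{j,l},x_{1:l}\rangle,\qquad l=1,\dots,r.$$
Here $x_{1:l}$ denotes the first $l$ coordinates of $x$. Every step of $(P_t)$ has Fisher–Rao length $0$ or $\delta$. On the plateau, $\gamma_t$ equals a constant $\gamma\ge\sin^2(1/12)$.

Call a plateau step *decisive* if, for some $j$ and some $l\le r$, both of the following hold:

- Its symbol is the $l$-th symbol with index $j$ in the epoch.
- The prefixes $x_{1:l}$ of these $l$ symbols are linearly independent.

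Given that the current symbol has index $j$, the expected number of earlier symbols with that index is at most $2n/m\le r/2$. By Markov's inequality, $l\le r$ with probability at least $1/2$. Given the indices, the prefixes are independent and uniform. They are linearly independent with probability $\prod_{i\le l}(1-2^{-i})>1/4$. Every plateau step is therefore decisive with probability at least $\gamma/8$.

The posterior of the secret is uniform on the solutions of the observed linear equations, and each equation involves only one of its vectors. Just before a decisive step, $v_{j,l}$ is thus uniform on two candidates. Just after it, $v_{j,l}$ is known to equal one of them, say $v$. Consider the set of symbols
$$E=\{(j,x,y):y_l\ne\langle v,x_{1:l}\rangle\}.$$
The other candidate had posterior probability $1/2$, and its parity disagrees with that of $v$ on half of all $x$. Hence
$$Q_t(E)=\frac\gamma{4m},\qquad Q_{t+1}(E)=0.$$
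It follows that $h(Q_t,Q_{t+1})\ge\sqrt{\gamma/(4m)}$ at every decisive step. Summing over the plateau steps,
$$\frac{\mathbb EB_T}T\gtrsim\frac1{\sqrt m}\ge\sqrt{\frac r{5n}}\gtrsim\psi(k,\delta).\qquad∎$$
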